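# Near-Optimal Approximation of Column-Symmetric Polynomials by Transformers: Size Polylogarithmic in the Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takeshita and Imaizumi showed that a bounded column-symmetric polynomial of degree $s$ on $[0,1]^{d\times n}$ with positive coefficients can be approximated by a Transformer whose size does not depend on $n$. Their width is of order $(2d)^s$, and they asked for it to be reduced. We determine how far it can be reduced. For every $n$, a single-head Transformer of depth five attains uniform error $\varepsilon$ with $d\min(d,s)\log^2(2+s/d)$ nonzero parameters, up to a factor polynomial in $1/\varepsilon$ and $\log(d\log s)$. The parameters are short floating-point numbers. Conversely, when $n\ge s$, any representation with error $1/32$ needs a constant multiple of $d\min(d,s)\log^2(2+s/d)$ bits. At a fixed accuracy, the optimal size is therefore nearly linear in $d$ for bounded degree, and nearly $(d\log s)^2$ for large degree.

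## 1. Introduction

A Transformer [17] applies the same parameters to every column of its input. It can therefore approximate some symmetric functions with a size independent of the number of columns. Takeshita and Imaizumi [16] made this quantitative for degree-$s$ column-symmetric polynomials on $[0,1]^{d\times n}$ with positive coefficients and supremum norm at most one. They obtained error $8^sN^{-L}$ with width $12(2d)^sN$ and depth $2sL+3s$.

Their construction computes every monomial column-symmetric polynomial of degree at most $s$, and its width is exponential in $s$. They single out the reduction of this size as a direction for future work. There is an apparent obstacle: the dimension of the target class is superpolynomial in $s$, even when $d=1$.

In this paper, we show that the dimension does not govern the size. At a fixed accuracy, the correct size is

$$V=V(d,s):=d\,\min(d,s)\,\log^2(2+s/d),$$

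up to factors polylogarithmic in $V$. The upper bound holds for the entire class of [16], for every $n$, and in the supremum norm. It uses one averaging attention layer and no positional encoding. The lower bound applies to any number of layers and heads.

The proof treats a polynomial with positive coefficients as a probability distribution over symmetrized monomials. Sampling from this distribution is not enough, because one monomial can involve $s$ columns and the sample has to be accurate at all inputs. We express each symmetrized monomial through the row and column means of an auxiliary matrix. We then apply one sparsification lemma twice. Applied to a monomial, it leaves about $\min(s,d\log s)$ parameters. Applied to the input, it shows that about $d\log s$ sampled monomials suffice.

### 1.1. Related Works

**1.1.1. Approximation by Transformers.** Universality was proved in [18], and with one attention layer in [11]. Rates for Hölder and Sobolev targets appear in [15, 9], with exponents that depend on $nd$. Bhattacharyya [4] converts networks for symmetric functions of Boolean inputs into invariant networks, with an overhead nearly linear in $nd$. For the class considered here, we know of no earlier bound that is independent of $n$ and polylogarithmic in $s$.

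**1.1.2. Sampling and Sketching.** Approximating a convex combination by sampling is Maurey's method; see [3]. Lower bounds that count the bits of a network follow [5]. For one Boolean column, our problem is that of sketching itemset frequencies, studied by Liberty, Mitzenmacher, Thaler and Ullman [13]. Chierichetti et al. [6] study it under the name of intersection profiles. The factor $d\min(d,s)$ in our lower bound and the selector argument behind it are essentially those of [13]. The factor $\log^2(2+s/d)$, and the upper bound for arbitrary $n$, are our contribution.

Our sparsification lemma builds on estimators for the size of a union [12, 7]. We need a version that is linear and has controlled cancellation, so that attention can average it.

**1.1.3. Permanents and Sorting.** Proposition 1 is related to Poisson approximation for random permutations [2] and to asymptotic formulas for permanents [14]. We prove the form we need by a switching argument. For small $n$ we use sorted projections, as in [1], averaged over directions, as in [8].

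### 1.2. Notation

We write $[n]=\{1,\dots,n\}$ and $z_+=\mathrm{ReLU}(z)$, and $\log$ has base two. The constants $c_0,c_1,C$ and those in $O(\cdot)$ are absolute. Throughout,

$$D:=d(\lfloor\log s\rfloor+1),\qquad \Lambda:=\varepsilon^{-1}\log(4D).$$

We use Hoeffding's inequality [10] in the following form. An average of $m$ independent copies of a $[0,1]$-valued variable deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-2m\varepsilon^2}$.

### 1.3. Paper Organization

Section 2 gives the definitions and Section 3 the main theorems. Section 4 reduces the upper bound to five propositions, which are proved in Sections 5–9 and combined in Section 10. Section 11 proves the lower bound, and Section 12 discusses the hypotheses.

## 2. Preliminaries

### 2.1. Transformers

**Definition 1 (Transformer).** A Transformer of depth $L$ is a composition of $L$ blocks $\mathrm{FF}\circ\mathrm{Attn}$, where

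$$\mathrm{Attn}(Z)=Z+\sum_{i}W_O^iW_V^iZ\,\mathrm{softmax}\big[(W_K^iZ)^\top W_Q^iZ\big],$$

$$\mathrm{FF}(Z)=Z+W_2\,\mathrm{ReLU}(W_1Z+b_1\mathbf 1^\top)+b_2\mathbf 1^\top .$$

The sum runs over the heads, and softmax acts on each column. The input $X$ is padded with zero rows. The output $\mathrm{TF}(X)$ is the last entry of the first column.

These are the blocks of [16]. The extra zero column used there is not needed in our construction. Our lower bound holds under any fixed convention for padding and output.

**Definition 2 (Size and precision).** A Transformer has *size at most $W$* if its total number of nonzero parameters, its depth, its number of heads and all its matrix dimensions are at most $W$. For $\beta\ge1$, a *$\beta$-bit number* is a number $a2^k$ with integers $|a|,|k|\le2^\beta$.

### 2.2. Symmetric Polynomials

**Definition 3.** The class $\mathcal P_{d,n,s}$ consists of the polynomials $f$ on $[0,1]^{d\times n}$ that have degree at most $s$, have nonnegative coefficients, are invariant under permutations of the columns, and satisfy $\|f\|_\infty\le1$.

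The last condition says that the coefficients sum to at most one.

## 3. Optimal Size for Column-Symmetric Polynomials

**Theorem 1.** *Let $d,n,s\ge1$ and $0<\varepsilon\le1/2$. For every $f\in\mathcal P_{d,n,s}$ there is a single-head Transformer of depth five and size at most $V\Lambda^C$, whose parameters are $C\log(D/\varepsilon)$-bit numbers, such that*

$$\max_{X\in[0,1]^{d\times n}}|f(X)-\mathrm{TF}(X)|\le\varepsilon .$$

**Theorem 2.** *Let $d\ge1$ and $n\ge s\ge2$. Then $\mathcal P_{d,n,s}$ contains at least $2^{c_0V}$ polynomials whose pairwise uniform distances exceed $1/16$. Consequently, if every $f\in\mathcal P_{d,n,s}$ is approximated within $1/32$ by a Transformer of size at most $W$ with $\beta$-bit parameters, then*

$$W(\beta+\log W)\ge c_1V .$$

For fixed $\varepsilon\le1/32$ and $n\ge s$, the two theorems determine the optimal number of bits up to a power of $\log(4D)$. They also determine, to the same extent, the optimal size at the precision of Theorem 1.

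### 3.1. Examples

We fix the accuracy and omit powers of $\log(4D)$.

**Example 1.** For bounded degree $s$, the optimal size is of order $d$. The width in [16] is of order $d^s$.

**Example 2.** For ordinary symmetric polynomials, where $d=1$, the optimal size is of order $\log^2s$. The width in [16] is of order $2^s$.

**Example 3.** For $d=n=s$, the class contains the normalized permanent $\mathrm{per}(X)/n!$. Size $n^2$ suffices for every member of this class, compared with width $(2n)^n$ in [16].

## 4. Proof Outline

In proving Theorem 1, we may assume that $\varepsilon\le1/4$ is a power of two. It suffices to obtain error $O(\varepsilon)$.

### 4.1. Monomials as Families of Sets

Let $\mathcal E=[d]\times\{0,\dots,\lfloor\log s\rfloor\}$, so that $|\mathcal E|=D$. To a column $x$ associate $y\in[0,1]^{\mathcal E}$ with $y_{(k,l)}=x_k^{2^l}$. Write $Y=(y_1,\dots,y_n)$ for the image of $X$.

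By binary expansion of the exponents, a monomial in $x$ of degree at most $s$ equals $y^u:=\prod_{\alpha\in u}y_\alpha$ for a set $u\subset\mathcal E$. The size of $u$ is at most the degree. Averaging the monomials of $f$ over column permutations gives

$$f(X)=\sum_Pc_PM_P(Y),\qquad M_P(Y):=\mathbb E_\sigma\prod_{j=1}^ny_{\sigma(j)}^{u_j}. \tag{1}$$

Here $\sigma$ is a uniform permutation, $c_P\ge0$ and $\sum_Pc_P\le1$. Each $P=(u_1,\dots,u_n)$ satisfies $\sum_j|u_j|\le s$.

For $u,t\subset\mathcal E$, let $\chi(u,t)$ be $1$ if $u\cap t\ne\emptyset$ and $0$ otherwise. Let $t(y)$ be the random set that contains each $\alpha$ independently with probability $1-y_\alpha$. Define

$$\chi(u,y):=\mathbb E\,\chi(u,t(y))=1-y^u,\qquad F_Y(u):=\frac1n\sum_{i=1}^n\chi(u,y_i).$$

A linear inequality between the functions $\chi(u,\cdot)$ that holds for all sets $t$ also holds for all vectors $y$.

### 4.2. Sketches and Terms

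For $0<\delta\le1/4$, let $\varphi_\delta:[0,\infty)\to[0,\infty)$ equal $-\ln(1-z)-z$ for $z\le1/(1+\delta)$, and continue it linearly with slope $1/\delta$. Put $\varphi=\varphi_\varepsilon$. Since $0\le\varphi'(z)\le\min(1,2z)/\varepsilon$,

$$|\varphi(z)-\varphi(z')|\le\varepsilon^{-1}\min\big(|z-z'|,\,|z^2-z'^2|\big). \tag{2}$$

For $\lambda\ge0$ and nonnegative vectors $\rho,\gamma$, define

$$\Psi(\lambda,\rho,\gamma):=\exp\Big(-\lambda-\sum_i\varphi(\rho_i)-\sum_j\varphi(\gamma_j)\Big).$$

Convexity gives $|e^{-\lambda}-e^{-\lambda'}|\le|\lambda-\lambda'|/\max(1,\lambda)$ for $\lambda,\lambda'\ge0$. Hence

$$|\Psi(\lambda,\rho,\gamma)-\Psi(\lambda',\rho',\gamma')|\le\frac{|\lambda-\lambda'|}{\max(1,\lambda)}+e^{-\lambda}\Big(\sum_i|\varphi(\rho_i)-\varphi(\rho_i')|+\sum_j|\varphi(\gamma_j)-\varphi(\gamma_j')|\Big). \tag{3}$$

**Definition 4 (Sketch).** A *sketch* $\omega$ is a finite list of pairs $(w,u)$ with $w\in\mathbb R$ and $\emptyset\ne u\subset\mathcal E$. Its length is $|\omega|=\sum|u|$, and its function is $F_\omega=\sum w\,\chi(u,\cdot)$.

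The next definition uses a number $\kappa=\Lambda^{O(1)}$, which is specified in Section 6.2.

**Definition 5 (Term).** A *term* $\tau$ consists of a sketch $\omega$ and a list of nonempty sets $v_j\subset\mathcal E$ such that:

- **(T1)** $\sum_{(w,u)\in\omega}|w|\chi(u,t)+\sum_j\chi(v_j,t)\le\kappa F_\omega(t)$ for all $t\subset\mathcal E$.
- **(T2)** $|\omega|+\sum_j|v_j|\le\kappa\min(s,D)$.
- **(T3)** $\sum_{(w,u)\in\omega}|w|\le\kappa\min(n,s)$, and each $w$ is a $\log(\kappa D)$-bit number.

Its value is $g_\tau(Y):=\Psi(\lambda,\rho,\gamma)$, where

$$\rho_i=\frac{F_\omega(y_i)}n,\qquad\lambda=\sum_i\rho_i=\sum_{(w,u)\in\omega}wF_Y(u),\qquad\gamma_j=F_Y(v_j). \tag{4}$$

We also allow a *null term*, whose value is $0$.

By (T1), $F_\omega\ge0$, so $g_\tau\in[0,1]$. Averaging (T1) over the columns gives

$$\sum_{(w,u)\in\omega}|w|F_Y(u)+\sum_j\gamma_j\le\kappa\lambda . \tag{5}$$

### 4.3. Summary of the Proof of Theorem 1

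First, we remove the average over permutations from (1).

**Proposition 1.** *Let $B\in[0,1]^{n\times n}$ have row means $\rho_i$ and column means $\gamma_j$, and put $\lambda=\sum_i\rho_i=\sum_j\gamma_j$. Then*

$$\mathbb E_\sigma\prod_j(1-B_{\sigma(j)j})=e^{\lambda}\prod_i(1-\rho_i)\prod_j(1-\gamma_j)+O(n^{-1/4}).$$

Second, we replace each monomial by a random term.

**Proposition 2.** *Let $n\ge\varepsilon^{-4}$ and $f\in\mathcal P_{d,n,s}$. There is a random term $\tau$ such that $|f(X)-\mathbb E\,g_\tau(Y)|=O(\varepsilon)$ for every $X$.*

Third, we find one small sample of terms that works for all inputs.

**Proposition 3.** *For every random term $\tau$ there are terms $\tau_1,\dots,\tau_m$, where $m\le D\Lambda^{O(1)}$ is a power of two, such that*

$$\sup_Y\Big|\mathbb E\,g_\tau(Y)-\frac1m\sum_{a=1}^mg_{\tau_a}(Y)\Big|=O(\varepsilon).$$

Fourth, we implement this sample.

**Proposition 4.** *For such terms, $\frac1m\sum_ag_{\tau_a}(Y)$ is uniformly approximated within $O(\varepsilon)$ by a single-head Transformer of depth five and size $D\min(s,D)\Lambda^{O(1)}$, with $O(\log(D/\varepsilon))$-bit parameters.*

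Finally, we treat the values of $n$ for which Proposition 1 is too weak.

**Proposition 5.** *If $n<\varepsilon^{-4}$, every $f\in\mathcal P_{d,n,s}$ is uniformly approximated within $O(\varepsilon)$ by a Transformer satisfying the bounds of Proposition 4.*

## 5. Proof of Proposition 1

We may assume $n\ge3$. Regard permutations as perfect matchings between rows and columns. For $z\in[0,1]$, let

$$g(z)=\mathbb E_\sigma\prod_{(i,j)\in\sigma}(1-zB_{ij}).$$

Let $g_{ij}(z)$ be the same expectation for a uniform perfect matching $\pi$ of the matrix with row $i$ and column $j$ deleted. Then $g'=-\frac1n\sum_{i,j}B_{ij}g_{ij}$. We claim that

$$g=(1-z\rho_i)(1-z\gamma_j)\,g_{ij}+O\big((1+\lambda)/n\big). \tag{6}$$

Choose a uniform ordered pair of distinct edges $(i_1,j_1),(i_2,j_2)$ of $\pi$. Replace them by $(i,j_1),(i_2,j),(i_1,j_2)$. Every full matching that avoids $(i,j)$ arises in exactly $n-2$ ways. The expected product over the new matching is therefore within $1/n$ of $g$.

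This product differs from $(1-zB_{ij_1})(1-zB_{i_2j})$ times the product over $\pi$ by at most $B_{i_1j_1}+B_{i_2j_2}+B_{i_1j_2}$. Each of these three entries has mean at most $n\lambda/(n-1)^2$. Given $\pi$, the pair $(j_1,i_2)$ is uniform on $(n-1)(n-2)$ of the $n^2$ possible pairs. Thus the conditional mean of $(1-zB_{ij_1})(1-zB_{i_2j})$ is within $3/n$ of $(1-z\rho_i)(1-z\gamma_j)$. This proves (6).

Let $\delta=n^{-1/3}$ and $z\le1-\delta$. Solve (6) for $g_{ij}$, and use

$$\frac1{(1-a)(1-b)}=\frac1{1-a}+\frac1{1-b}-1+\frac{ab}{(1-a)(1-b)}$$

together with $\sum_{i,j}B_{ij}\rho_i\gamma_j\le\lambda^2$. We obtain

$$g'=-Qg+O\Big(\frac{(1+\lambda)^2}{n\delta^2}\Big),\qquad Q(z):=\sum_i\frac{\rho_i}{1-z\rho_i}+\sum_j\frac{\gamma_j}{1-z\gamma_j}-\lambda\ge0 .$$

The function $G(z)=\prod_i(1-z\rho_i)\prod_j\big[(1-z\gamma_j)e^{z\gamma_j}\big]$ satisfies $G'=-QG$ and $G(0)=g(0)$. Since $Q\ge0$, it follows that $|g-G|=O((1+\lambda)^2n^{-1/3})$ on $[0,1-\delta]$.

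All factors in $g$ and $G$ lie in $[0,1]$, so $|g'|\le\lambda$ and $|G'|\le4\lambda$ on $[0,1]$. The same error bound therefore holds at $z=1$. This proves the proposition when $\lambda\le\ln n$.

If $\lambda>\ln n$, apply the case just proved to $zB$ with $z=(\ln n)/\lambda$. Both $g$ and $G$ are nonnegative and nonincreasing, and $G(z)\le e^{-z\lambda}=1/n$. Hence both $g(1)$ and $G(1)$ are $O(n^{-1/4})$. ∎

## 6. Proof of Proposition 2

### 6.1. Sparsification with Controlled Cancellation

**Lemma 1.** *Let $\nu$ be a finite measure on the subsets of $\mathcal E$, and let $F(t)=\sum_u\nu(u)\chi(u,t)$. For $0<\theta\le1/2$, put $q=\lceil\log(16D/\theta)\rceil$ and $K=128q/\theta^2$. There is a random sketch $\omega$ with the following properties.*

1. *Always, $\sum_{(w,u)\in\omega}|w|\chi(u,t)\le KF_\omega(t)$ for all $t$.*
2. *For each $t$, $\mathbb E|F_\omega(t)-F(t)|\le\theta F(t)$.*
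3. *$\mathbb E|\omega|\le KD$.*
4. *Every weight is $(1+\eta)2^j/c$ or $-2^j/c$. Here $j=\lceil\log F(\{\alpha\})\rceil$ for some $\alpha$, and $c,1/\eta\le K$ are powers of two that depend only on $D$ and $\theta$.*

*Proof.* Choose powers of two $c\in[16/\theta^2,32/\theta^2)$ and $\eta\in(\theta/(16q),\theta/(8q)]$. Elements with $F(\{\alpha\})=0$ lie in no set of positive measure, and we ignore them. Divide the others into levels

$$\mathcal E_j=\{\alpha:2^{j-1}<F(\{\alpha\})\le2^j\},\qquad\text{and put}\qquad U_j=\bigcup_{j-q<i<j}\mathcal E_i .$$

For each nonempty level $j$ and each $u$, draw an independent Poisson variable $N_{j,u}$ with mean $c2^{-j}\nu(u)$. Set

$$G_+(t)=\sum_{j,u}N_{j,u}\frac{2^j}c\,\chi\big(u\cap(U_j\cup\mathcal E_j),t\big),\qquad G_-(t)=\sum_{j,u}N_{j,u}\frac{2^j}c\,\chi(u\cap U_j,t).$$

Let $\omega$ list the summands of $(1+\eta)G_+-G_-$, each repeated $N_{j,u}$ times, omitting empty sets. Property 4 is immediate.

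Since $G_-\le G_+$, we have $F_\omega\ge\eta G_+$. The sum with absolute weights is at most $3G_+$. This gives property 1.

An element of $\mathcal E_i$ occurs only at levels $j\ge i$. Its expected number of occurrences in $\omega$ is at most $2\sum_{j\ge i}c2^{i-j}=4c$. This gives property 3.

For property 2, fix $t$. If $F(t)=0$, then $F_\omega(t)=0$. Otherwise let $J$ be the highest level that meets $t$, so that $2^J<2F(t)$. Let $A_j$ be the family of sets $u$ for which $u\cap t$ meets $\mathcal E_j$ but not $U_j$. Then

$$G_+(t)-G_-(t)=\sum_{j\le J}\sum_{u\in A_j}N_{j,u}2^j/c .$$

Every set $u$ of positive measure that meets $t$ belongs to $A_j$ for the lowest level $j$ met by $u\cap t$. If it also belongs to a higher $A_j$, then it contains an element of level at most $j-q$. Such sets have total measure at most $D2^{j-q}$. Therefore

$$F(t)\le\mathbb E[G_+(t)-G_-(t)]=\sum_j\nu(A_j)\le F(t)+D2^{J+1-q}\le(1+\theta/4)F(t).$$

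The variance of $G_+(t)-G_-(t)$ is $\sum_j2^j\nu(A_j)/c\le4F(t)^2/c\le\theta^2F(t)^2/4$. Hence

$$\mathbb E|G_+(t)-G_-(t)-F(t)|\le3\theta F(t)/4 .$$

Finally, $\mathbb EG_+(t)\le\sum_jF(t\cap(U_j\cup\mathcal E_j))$. The summands with $j\ge J+q$ vanish. Those with $j\le J-q$ total at most $D2^{J+1-q}\le F(t)$. Each of the remaining $2q-1$ summands is at most $F(t)$. Thus $\eta\,\mathbb EG_+(t)\le\theta F(t)/4$, which proves property 2. ∎

### 6.2. Compressing a Monomial

Put $\theta=\varepsilon^2$, let $K$ be as in Lemma 1, and define $\kappa:=3K/\varepsilon$. Fix $P=(u_1,\dots,u_n)$ from (1). Let

$$F_P=\sum_j\chi(u_j,\cdot),\qquad\rho_i=F_P(y_i)/n,\qquad\gamma_j=F_Y(u_j),\qquad\lambda=\sum_i\rho_i=\sum_j\gamma_j .$$

Apply Proposition 1 to $B_{ij}=\chi(u_j,y_i)$. Its main term equals $\Psi(\lambda,\rho,\gamma)$ unless some $\rho_i$ or $\gamma_j$ exceeds $1/(1+\varepsilon)$. In that case both quantities are at most $\varepsilon$. Since $n\ge\varepsilon^{-4}$,

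$$M_P(Y)=\Psi(\lambda,\rho,\gamma)+O(\varepsilon). \tag{7}$$

Let $v_j$ consist of those elements of $u_j$ that lie in at most $1/\theta$ of the sets $u_1,\dots,u_n$. Then $\sum_j|v_j|\le\min(s,D/\theta)$. If $t$ meets $u_j\setminus v_j$, then $F_P(t)\ge1/\theta$. Hence $0\le\chi(u_j,t)-\chi(v_j,t)\le\theta F_P(t)$, and so $0\le\gamma_j-F_Y(v_j)\le\theta\lambda$. By (2),

$$\sum_j|\varphi(\gamma_j)-\varphi(F_Y(v_j))|\le2\varepsilon\lambda^2. \tag{8}$$

If $s\le D$, start with the exact sketch consisting of the pairs $(1,u_j)$ with $u_j\neq\emptyset$. Otherwise, start with the random sketch of $F_P$ from Lemma 1. In both cases, append the pairs $(\theta,v_j)$ with $v_j\ne\emptyset$, and call the result $\omega$. Let $\tau$ consist of $\omega$ and the nonempty $v_j$.

Averaging over $t(y)$ gives $\mathbb E|F_\omega(y)-F_P(y)|\le2\theta F_P(y)$. Define $g_\tau$ by the formula in Definition 5. Then (2), (3) and (8) give

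$$\mathbb E|g_\tau(Y)-\Psi(\lambda,\rho,\gamma)|\le2\theta+e^{-\lambda}(2\varepsilon\lambda+2\varepsilon\lambda^2)=O(\varepsilon). \tag{9}$$

It remains to check Definition 5. Condition (T1) always holds, with constant $K$, because $K\ge1+1/\theta$. The precision required in (T3) follows from property 4, since the levels satisfy $0\le j\le D$. The left side of (T2) has mean at most $3K\min(s,D)$. Taking $t=\mathcal E$ in (T1) gives

$$\mathbb E\sum|w|\le K\,\mathbb EF_\omega(\mathcal E)\le2K\min(n,s).$$

By Markov's inequality, (T2) or (T3) fails with probability at most $2\varepsilon$. When this happens, we replace $\tau$ by the null term.

Now choose $P$ with probability $c_P$, and take the null term with the remaining probability. The proposition follows from (1), (7) and (9). ∎

## 7. Proof of Proposition 3

### 7.1. Compressing the Input

The codes below are used only in the analysis. The Transformer does not compute them.

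**Lemma 2.** *There are a finite set $\mathcal C$ with $\log|\mathcal C|\le D\Lambda^{O(1)}$ and a function $\hat g(\tau,c)\in[0,1]$ with the following property. For every $Y$ there is a random code $c\in\mathcal C$ such that, for every term $\tau$,*

$$\mathbb E_c|g_\tau(Y)-\hat g(\tau,c)|=O(\varepsilon).$$

*Proof.* Put $\zeta=\varepsilon^2/\kappa^2$ and $R=\lceil\zeta^{-2}\rceil$. The code has two parts, and neither depends on $\tau$. For the null term we set $\hat g=0$. For any other term, let $\lambda,\rho,\gamma$ be as in (4).

*First part.* For every $\alpha$ with $F_Y(\{\alpha\})<\zeta/(sD)$, replace coordinate $\alpha$ of each column by $1$. Call the resulting matrix $Y'$. Then $|F_{Y'}(u)-F_Y(u)|\le\zeta/s$ for every $u$.

Since $\chi$ is symmetric on sets, $F_{Y'}$ has the form required in Lemma 1, with $\nu$ the law of $t(y_i')$ for a uniform index $i$. Let $\omega'$ be its sketch with $\theta=\zeta$. Then $F_{\omega'}\ge0$ and

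$$\mathbb E|F_{\omega'}(u)-F_Y(u)|\le\zeta\big(F_Y(u)+1/s\big).$$

Define $\hat\lambda=\big(\sum_{(w,u)\in\omega}wF_{\omega'}(u)\big)_+$ and $\hat\gamma_j=F_{\omega'}(v_j)$. By (5), (T2) and (T3),

$$\mathbb E|\hat\lambda-\lambda|+\sum_j\mathbb E|\hat\gamma_j-\gamma_j|\le\zeta\kappa(\lambda+2). \tag{10}$$

*Second part.* Call $\alpha$ *frequent* if $F_Y(\{\alpha\})>1/(\zeta n)$. Obtain $y_i^0$ from $y_i$ by replacing the frequent coordinates by $1$, and put $\rho_i^0=F_\omega(y_i^0)/n$.

Only sets $u$ containing a frequent element are affected by this change. They satisfy $1/n\le\zeta F_Y(u)$. Thus (5) and (T1) give

$$|\rho_i-\rho_i^0|\le\zeta\kappa\lambda,\qquad 0\le\rho_i^0\le\kappa\rho_i .$$

In particular, $|\rho_i^2-(\rho_i^0)^2|\le2\zeta\kappa^2\lambda\rho_i$.

Draw independent copies $t_{i1},\dots,t_{iR}$ of $t(y_i^0)$, and put $\hat\rho_i=\frac1{nR}\sum_rF_\omega(t_{ir})$. This variable has mean $\rho_i^0$. Since $0\le F_\omega/n\le\kappa$ by (T3),

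$$\mathrm{Var}\,\hat\rho_i\le\zeta^2\kappa\rho_i^0\le\zeta^2\kappa^2\min(1,\rho_i).$$

Consequently

$$\mathbb E|\hat\rho_i^2-(\rho_i^0)^2|\le\mathrm{Var}\,\hat\rho_i+2\rho_i^0\sqrt{\mathrm{Var}\,\hat\rho_i}\le3\zeta\kappa^2\rho_i .$$

Summing over $i$ and using (2), we get

$$\sum_i\mathbb E|\varphi(\hat\rho_i)-\varphi(\rho_i)|\le\varepsilon(3\lambda+2\lambda^2). \tag{11}$$

Set $\hat g=\Psi(\hat\lambda,\hat\rho,\hat\gamma)$. By (2), (3), (10) and (11), its mean error is $O(\varepsilon)$.

*Length of the code.* The code records $\omega'$ and those tuples $(t_{i1},\dots,t_{iR})$ that are not entirely empty. The indices $i$ need not be recorded, because $\Psi$ is symmetric in $\rho$ and $\varphi(0)=0$.

We have $\mathbb E|\omega'|\le D\Lambda^{O(1)}$. Also $\mathbb E\sum_{i,r}|t_{ir}|\le RD/\zeta$, since these sets contain no frequent element. If either length exceeds $1/\varepsilon$ times its bound, we use a default code with $\hat g=0$. This adds at most $2\varepsilon$ to the error.

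By property 4 and the definition of $Y'$, the weights of $\omega'$ lie in a fixed set of $O(\log(sD/\zeta))$ numbers. Each weight, element and index $r$ therefore takes $O(\log(D/\zeta))$ bits. The whole code has $D\Lambda^{O(1)}$ bits. ∎

### 7.2. Uniform Sampling

Let $m$ be the least power of two with $m\ge\varepsilon^{-2}\ln(4|\mathcal C|)$. Draw $m$ independent copies of $\tau$. By Hoeffding's inequality and a union bound, some outcome satisfies

$$\Big|\mathbb E_\tau\hat g(\tau,c)-\frac1m\sum_a\hat g(\tau_a,c)\Big|\le\varepsilon\qquad\text{for all }c\in\mathcal C .$$

Fix this outcome. Given any $Y$, average the inequality over its random code. Lemma 2 holds for every term, so we may replace $\mathbb E_c\hat g(\cdot,c)$ by $g_\cdot(Y)$ in both expressions at a cost of $O(\varepsilon)$. ∎

## 8. Proof of Proposition 4

Let $h(z)=1-e^{-z}$. The following lemma is proved in Appendix A.

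**Lemma 3.** *Let $\xi\le\delta\le1/4$ be powers of two. There are functions $\hat\varphi_\delta$ and $\hat h$ of the form $\sum_{0\le l\le\xi^{-6}}c_l(z-l\xi^5)_+$, with $O(\log(1/\xi))$-bit coefficients, such that for all $z\ge0$,*

$$|\hat\varphi_\delta(z)-\varphi_\delta(z)|\le\xi z,\qquad|\hat h(z)-h(z)|\le\xi h(z).$$

Put $\psi_\delta(z)=z+\varphi_\delta(z)$ and $\hat\psi_\delta(z)=z_++\hat\varphi_\delta(z)$. Choose a power of two $\xi$ that is a sufficiently small constant multiple of $\varepsilon^2/\kappa$, up to a factor of two.

Every layer writes into rows that were previously zero, so the residual connections preserve earlier results. The attention parameters vanish in all blocks except the fourth. Null terms are omitted.

**Block 1.** In each column $x$, compute the $D$ numbers $\ell_{(k,l)}=2^l\hat\psi_\xi(1-x_k)$. For every $u\subset\mathcal E$,

$$h\Big(\sum_{\alpha\in u}\ell_\alpha\Big)=(1+O(\xi))\,\chi(u,y). \tag{12}$$

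To see this, first replace $\hat\psi_\xi$ by $\psi_\xi$. This changes the argument of $h$ by a relative error at most $\xi$. The same holds for the value, because $h$ is increasing and concave with $h(0)=0$. If all $x_k$ involved in $u$ are at least $\xi/(1+\xi)$, then $\psi_\xi(1-x_k)=-\ln x_k$ and the value is exactly $\chi(u,y)$. Otherwise both lie in $[1-\xi,1]$.

**Block 2.** For every set $u$ occurring in a term, including the sets $v_j$, compute

$$\hat\chi_u=\hat h\Big(\sum_{\alpha\in u}\ell_\alpha\Big)=(1+O(\xi))\,\chi(u,y).$$

**Block 3.** For each term, consider the linear combination $\hat F=\sum_{(w,u)\in\omega}w\hat\chi_u$. By (T1), $\hat F=(1+O(\kappa\xi))F_\omega(y)$.

Round $n$ to a number $n'=(1+O(\xi))n$ with $O(\log(1/\xi))$ significant binary digits. Compute

$$n'\hat\psi_\varepsilon(\hat F/n')=(1+O(\kappa\xi/\varepsilon))\,n\,\psi_\varepsilon(F_\omega(y)/n).$$

The estimate holds because the slope of $\psi_\varepsilon$ lies between $1$ and $1+1/\varepsilon$. The left side is a linear combination of the units $(\hat F-n'l\xi^5)_+$. Since $\hat F\le2\kappa s$ by (T3), we delete the units whose threshold exceeds $2\kappa s$. The remaining thresholds are $O(\log(D/\varepsilon))$-bit numbers, however large $n$ is.

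**Block 4.** One head with $W_K=W_Q=0$ computes the means over all columns of the rows from Block 3 and of the rows $\hat\chi_{v_j}$. In the notation (4), these means are

$$(1+O(\kappa\xi/\varepsilon))\sum_i\psi_\varepsilon(\rho_i)\qquad\text{and}\qquad\hat\gamma_j=(1+O(\xi))\gamma_j .$$

The feed-forward layer adds $\sum_j\hat\varphi_\varepsilon(\hat\gamma_j)$ to the first mean. Call the result $\hat S_a$ for the term $\tau_a$.

By (2) and (5), the added sum differs from $\sum_j\varphi(\gamma_j)$ by $O(\kappa\xi\lambda/\varepsilon)$. Since $S_a:=-\ln g_{\tau_a}(Y)\ge\lambda$, we obtain $\hat S_a=(1+O(\varepsilon))S_a$. Our choice of $\xi$ also ensures $\hat S_a\ge0$.

**Block 5.** Output $\frac1m\sum_a(1-\hat h(\hat S_a))$. By the inequality preceding (3), each summand is within $O(\varepsilon)$ of $g_{\tau_a}(Y)$.

Block 1 uses $D\xi^{-O(1)}$ nonzero parameters. By (T2), each term uses $\kappa\min(s,D)\xi^{-O(1)}$ more. The numbers of rows and hidden units obey the same bounds, and all parameters are $O(\log(D/\varepsilon))$-bit numbers. ∎

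## 9. Proof of Proposition 5

### 9.1. Reduction to Small Matrices

Each $M_P$ is affine in every single entry of $Y$. The absolute value of a linear combination of the $M_P$ therefore attains its maximum on $\{0,1\}^{D\times n}$.

Apply Hoeffding's inequality to (1) at these $2^{nD}$ points. It follows that $f$ is within $\varepsilon$ of an average of $m=O(nD/\varepsilon^2)$ functions, each equal to some $M_P$ or to zero. We take $m$ to be a power of two and implement these functions in parallel.

Fix $P$, and let $\xi$ be the largest power of two not exceeding $\varepsilon/n$. Use Block 1 from Section 8. In Block 2, column $i$ computes $z_i\in[0,1]^n$, where

$$z_{ij}=\min\Big(1,\ \xi\sum_{\alpha\in u_j}\ell_\alpha\Big).$$

By (12), $e^{-z_{ij}/\xi}=y_i^{u_j}+O(\xi)$. Thus $M_P(Y)=\Phi(Z)+O(\varepsilon)$, where $Z=(z_{ij})$ and

$$\Phi(Z)=\mathbb E_\sigma\exp\Big(-\xi^{-1}\sum_jz_{\sigma(j)j}\Big).$$

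### 9.2. Recovering the Columns by Sorting

Let $\eta$ be the largest power of two not exceeding $\varepsilon/n^2$. Draw $w$ uniformly from $\{0,\eta,\dots,1-\eta\}^n$. For each fixed $Z$, with probability at least $1-\varepsilon$,

$$|\langle w,z_i-z_{i'}\rangle|\ge\eta\|z_i-z_{i'}\|_\infty\qquad\text{for all }i,i'. \tag{13}$$

Indeed, fix a pair, and fix all coordinates of $w$ except one at which $|z_i-z_{i'}|$ is largest. At most two values of the remaining coordinate violate (13). A union bound over the pairs gives the claim.

Let $q_k(w)$ be the $k$-th largest of the numbers $\langle w,z_i\rangle$. Under (13), an ordering that sorts these numbers also sorts $\langle w+\eta\mathbf e_j,z_i\rangle$ for every coordinate vector $\mathbf e_j$. Hence the matrix

$$Z^w_{kj}:=\big(q_k(w+\eta\mathbf e_j)-q_k(w)\big)/\eta$$

is obtained by permuting the vectors $z_i$. Define

$$H_{w,\sigma}(Z)=\exp\Big(-\xi^{-1}\Big(\sum_jZ^w_{\sigma(j)j}\Big)_+\Big)\in[0,1].$$

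Then $|\mathbb E_{w,\sigma}H_{w,\sigma}(Z)-\Phi(Z)|\le\varepsilon$.

Since $n<\varepsilon^{-4}$, all these functions are $\varepsilon^{-O(1)}$-Lipschitz in the entrywise maximum norm. Apply Hoeffding's inequality on a grid of mesh $\varepsilon^{O(1)}$ in $[0,1]^{n\times n}$. We obtain $\varepsilon^{-O(1)}$ pairs $(w,\sigma)$ for which the average of $H_{w,\sigma}$ is uniformly within $O(\varepsilon)$ of $\Phi$. Their number may be taken to be a power of two.

It remains to compute $q_k(w)\in[0,n]$ for the chosen directions and their shifts. Let $\mathrm{cl}(z)=z_+-(z-1)_+$, and let $\Delta$ be the largest power of two not exceeding $\varepsilon\eta\xi/n$. Put

$$N_l=\sum_i\mathrm{cl}\big(\langle w,z_i\rangle/\Delta-l\big),\qquad\hat q_k=\Delta\sum_{0\le l<n/\Delta}\mathrm{cl}(N_l-k+1).$$

The summand in $\hat q_k$ is $1$ if $(l+1)\Delta\le q_k$, and it is $0$ if $l\Delta\ge q_k$. Thus $|\hat q_k-q_k|\le\Delta$.

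Block 3 computes the summands of $N_l$. The attention layer of Block 4 computes $N_l$ as $n$ times their mean. Its feed-forward layer computes $\xi^{-1}\sum_jZ^w_{\sigma(j)j}$ within $2\varepsilon$. Block 5 applies $1-\hat h$, which equals $1$ on negative arguments, and averages.

The total size is at most $\big(D+m\min(s,D)\big)\varepsilon^{-O(1)}$. All parameters are $O(\log(D/\varepsilon))$-bit numbers. ∎

## 10. Combining Pieces to Prove Theorem 1

Use Propositions 2–4 if $n\ge\varepsilon^{-4}$, and Proposition 5 otherwise. In both cases the error is $O(\varepsilon)$ and the size is $D\min(s,D)\Lambda^{O(1)}$.

If $s\ge d^2$, then $D=O(d\log(2+s/d))$, so $D^2=O(V)$. If $s<d^2$, then $D\le d(1+2\log d)$, so $D\min(s,D)=O(V\log^2(2d))$. The size is therefore $V\Lambda^{O(1)}$. Dividing $\varepsilon$ by an absolute constant completes the proof. ∎

## 11. Proof of Theorem 2

### 11.1. Storing a Binary Matrix

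We first give the selector argument, following the idea of [13]. Let $A$ and $B$ be disjoint nonempty finite sets. Consider sets of the forms

$$u=\{v\}\cup B',\qquad t=A'\cup\{\alpha\}\qquad(v\in A,\ B'\subset B,\ A'\subset A,\ \alpha\in B).$$

Suppose there are polynomials $M_u\in\mathcal P_{d,n,s}$ and inputs $X_t$ such that, for all these sets,

$$\big|M_u(X_t)-\mathbf 1[u\cap t=\emptyset]\big|\le1/64. \tag{14}$$

For $H\in\{0,1\}^{A\times B}$, put $u_v=\{v\}\cup\{\alpha:H_{v\alpha}=1\}$ and $f_H=|A|^{-1}\sum_{v\in A}M_{u_v}$. Then $f_H\in\mathcal P_{d,n,s}$, and $f_H(X_t)$ is within $1/64$ of

$$|A|^{-1}\,\#\{v\in A\setminus A':H_{v\alpha}=0\}.$$

Suppose $H$ and $H'$ differ in at least a quarter of their entries. After exchanging them if necessary, some $\alpha$ has at least $|A|/8$ indices $v$ with $H_{v\alpha}=0$ and $H'_{v\alpha}=1$. Let $A\setminus A'$ be the set of these indices. Then

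$$\|f_H-f_{H'}\|_\infty\ge1/8-2/64>1/16 .$$

A Hamming ball of relative radius $1/4$ contains at most a fraction $e^{-|A||B|/8}$ of all matrices. Greedy selection therefore gives at least $e^{|A||B|/8}$ polynomials with the required separation. It remains to establish (14) with $|A||B|$ of order $V$. Fix $R=2^{15}$.

### 11.2. Small Degree

Suppose $s<2R^5d$, so that $V=O(d\min(d,s))$. If $d=1$, then $V$ is bounded and the polynomials $0$ and $1$ suffice.

Otherwise take disjoint $A,B\subset[d]$ with $|A|=\lfloor d/2\rfloor$ and $|B|=\min(\lfloor d/2\rfloor,s-1)$. Let $M_u=\frac1n\sum_i\prod_{l\in u}x_{li}$. Let every column of $X_t$ be the indicator of the complement of $t$. Then (14) holds with zero error.

### 11.3. Large Degree

Suppose $s\ge2R^5d$. Let $k\ge2$ be the largest even integer with $2dR^{2k+1}\le s$. Then $k$ is at least a constant multiple of $\log(2+s/d)$. We make each row act as $k$ nearly independent rows, by trading the size of an exponent against the number of columns that carry it.

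Partition $[d]\times[k]$ into $A$ and $B$ as follows. If $d\ge2$, let $A=[\lfloor d/2\rfloor]\times[k]$. If $d=1$, let $A=\{1\}\times[k/2]$. In both cases $|A||B|\ge d^2k^2/5$, which is of order $V$.

*The polynomials.* For each $a\in[k]$, reserve a separate group of $r_a=R^{k+1-a}$ columns. For each $(l,a)\in u$, give row $l$ the exponent $R^{2a}$ in every column of group $a$. This monomial uses at most $2R^k\le n$ columns and has degree at most $2dR^{2k+1}\le s$. Let $M_u$ be its average over column permutations.

*The inputs.* For each $a\in[k]$, reserve a separate group of $n_a=\lceil16n/r_a\rceil\le32n/r_a$ columns. This is possible because $\sum_an_a\le64n/R$. For each $(l,a)\in t$, put $\exp(-R^{-2a})$ in row $l$ of every column of group $a$. All other entries of $X_t$ are $1$.

Suppose first that $(l,a)\in u\cap t$. Discard all factors of the monomial except those belonging to $(l,a)$. Then $M_u(X_t)$ is at most the normalized elementary symmetric polynomial of degree $r_a$ in the $n$ numbers $x_{li}^{R^{2a}}$. Their mean is at most $1-(1-e^{-1})n_a/n\le1-8/r_a$. By Maclaurin's inequality,

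$$M_u(X_t)\le(1-8/r_a)^{r_a}\le e^{-8}<1/64 .$$

Suppose next that $u\cap t=\emptyset$. The inequality $1-\prod_jz_j\le\sum_j(1-z_j)$ for $z_j\in[0,1]$ gives

$$1-M_u(X_t)\le\sum_{(l,a)\in u,\ (l,a')\in t}r_a\frac{n_{a'}}n\min\big(1,R^{2(a-a')}\big)\le32\sum_{(l,a)\in u,\ (l,a')\in t}R^{-|a-a'|}.$$

Every pair in the last sum has $a\ne a'$. The pairs involving $v$ contribute at most $4/R$, and so do those involving $\alpha$. Any other pair joins an element of $B$ to an element of $A$ in the same row. Such pairs exist only when $d=1$, and they contribute at most $\sum_{i\ge1}iR^{-i}\le4/R$. Thus $1-M_u(X_t)\le384/R<1/64$. This proves (14), and with it the first assertion of Theorem 2.

### 11.4. Counting Transformers

A Transformer of size at most $W$ with $\beta$-bit parameters is specified by its dimensions and by the positions and values of its nonzero parameters. There are at most $2^{O(W(\beta+\log W))}$ such networks. No function is within $1/32$ of two of the polynomials constructed above. Hence $W(\beta+\log W)\ge c_1V$. ∎

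## 12. Discussions

### 12.1. Discussion on Positivity

Theorem 1 fails for signed coefficients. Let $n\ge s$, and let $N$ be the dimension of the space of column-symmetric polynomials of degree at most $s$. Then $N$ is at least $\binom{d+s}s$, and at least the number of partitions of $s$, which is $e^{\Omega(\sqrt s)}$.

By comparing volumes, the unit ball of this space in the supremum norm contains $2^N$ points at mutual distance at least $1/2$. Any error below $1/4$ thus requires $N$ bits. For $d=1$, positivity reduces the cost from $e^{\Omega(\sqrt s)}$ to $(\log s)^{2+o(1)}$.

### 12.2. Discussion on Accuracy

Our size is polynomial in $1/\varepsilon$, whereas the depth in [16] is logarithmic in $1/\varepsilon$. Their construction is therefore smaller when $\varepsilon$ is extremely small.

No representation can have a bit length polynomial in $d$, $\log s$ and $\log(1/\varepsilon)$ together. Take $N$ distinct subsets of $[d]$, each of size $r=\min(s,\lfloor d/2\rfloor)$, and use the polynomials $M_u$ of Section 11.2. Each subfamily $\mathcal S$ gives a polynomial $N^{-1}\sum_{u\in\mathcal S}M_u$. These $2^N$ polynomials are $1/N$-separated, as one sees by setting every column equal to the indicator of $u$. Error $1/(3N)$ therefore needs $N$ bits, for every $N\le\binom dr$.

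We have not optimized the power of $1/\varepsilon$ in Theorem 1, and its best value remains open.

### 12.3. Discussion on the Measure of Size

Theorem 1 counts nonzero parameters and gives the same bound for the width. Counting all matrix entries at most squares the bound, which remains polynomial in $d$, $\log s$ and $1/\varepsilon$.

Theorem 2 is a statement about description length. It makes no claim about the number of parameters of unlimited precision.

## Appendix A. Proof of Lemma 3

Use a grid of mesh $\xi^5$, on $[0,1]$ for $\varphi_\delta$ and on $[0,1/\xi]$ for $h$. Start from the value $0$ at the origin. On each cell, take as slope the derivative at the left endpoint, rounded down to a multiple of $\xi^5$. Beyond the grid, use slope $1/\delta$ for $\hat\varphi_\delta$ and slope $0$ for $\hat h$. The coefficients $c_l$ are the changes of slope, so they have the required precision.

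The derivative $\varphi_\delta'$ is $(2/\delta^2)$-Lipschitz and equals $1/\delta$ on $[1,\infty)$. The error in slope is at most $\xi^5(1+2/\delta^2)\le\xi$. This proves the first inequality.

For $h$, the error in slope on the grid is at most $2\xi^5$. The error in value is therefore at most $2\xi^4\min(z,1)$ on $[0,1/\xi]$. Beyond this interval it is at most $2\xi^4+e^{-1/\xi}\le\xi/2$. Since $h(z)\ge\min(z,1)/2$, the second inequality follows. ∎

## References

[1] R. Balan, N. Haghani and M. Singh. Permutation invariant representations with applications to graph deep learning. arXiv:2203.07546, 2022.

[2] A. D. Barbour, L. Holst and S. Janson. *Poisson Approximation*. Oxford University Press, 1992.

[3] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39, 1993.

[4] D. Bhattacharyya. The cost of symmetry: universality and hardness for permutation-invariant neural networks. arXiv:2612.30403, 2026.

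[5] H. Bölcskei, P. Grohs, G. Kutyniok and P. Petersen. Optimal approximation with sparsely connected deep neural networks. *SIAM J. Math. Data Sci.* 1, 2019.

[6] F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, E. Tani and A. Tomkins. Sketching intersection profiles: a simple proof and three applications. arXiv:2606.13182, 2026.

[7] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *J. Comput. System Sci.* 55, 1997.

[8] N. Dym, H. Lawrence and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.

[9] F. de Feo. Approximation theory for transformers. arXiv:2612.28866, 2026.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[11] T. Kajitsuka and I. Sato. Are Transformers with one layer self-attention using low-rank weight matrices universal approximators? *ICLR*, 2024.

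[12] R. M. Karp, M. Luby and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms* 10, 1989.

[13] E. Liberty, M. Mitzenmacher, J. Thaler and J. Ullman. Space lower bounds for itemset frequency sketches. *PODS*, 2016.

[14] P. McCullagh. An asymptotic approximation for the permanent of a doubly stochastic matrix. arXiv:1205.5723, 2012.

[15] J. W. Siegel, S. Hordan, H. Lawrence, A. Syed and N. Dym. Quantitative approximation rates for group equivariant learning. arXiv:2602.20370, 2026.

[16] N. Takeshita and M. Imaizumi. Approximation of permutation invariant polynomials by Transformers: efficient construction in column-size. arXiv:2502.11467, 2025.

[17] A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.

[18] C. Yun, S. Bhojanapalli, A. S. Rawat, S. J. Reddi and S. Kumar. Are Transformers universal approximators of sequence-to-sequence functions? *ICLR*, 2020.
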